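\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecl}{\operatorname{vecl}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathbb{S}_n}
\newcommand{\Cn}{\mathcal{C}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A short proof of the variational characterization of the inverse generalized Fisher transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A non-singular correlation matrix can be recovered from the off-diagonal elements of its logarithm by minimizing a function of the missing diagonal. Archakov and Hansen proved that this function is strictly convex and coercive, that its Hessian is a positive definite integral of Hadamard products, and that its minimizer is real-analytic in the data. We obtain the whole theorem from one derivative computation, with no eigendecomposition, Schur product theorem, Jensen inequality, or convex duality. The computation is made on the space of all symmetric matrices, where the objective is stationary at zero, so that coercivity follows from strict convexity. We also prove their descent inequality for the fixed-point iteration without invoking the Golden--Thompson inequality.
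\end{abstract}

\section{Introduction}\label{sec:intro}

A non-singular $n\times n$ correlation matrix $C$ is determined by the below-diagonal elements of its matrix logarithm, $\gamma(C)=\vecl(\log C)$, and these $d=n(n-1)/2$ numbers can be chosen freely \citep{AH2021}. The mapping $\gamma$ is called the generalized Fisher transformation, after the bivariate case. To invert it at $z\in\R^{d}$, one must complete $z$ with a diagonal $x$ such that the resulting symmetric matrix $A[x]$ has an exponential with unit diagonal.

\citet{AH2021} treated this as a fixed-point problem. \citet[Theorem~5.4]{Zwiernik2025} obtained existence and uniqueness from the convex analysis of Bregman divergences. Smooth dependence on $z$ is shown in \citet{Thanwerdas2024} and \citet[Theorem~3.1]{BP2025}. \citet[Theorem~1]{AH2026a} gave a direct proof that the required diagonal is the unique minimizer of $f(x)=\tr(e^{A[x]})-\one'x$, together with the Hessian formula on which their inversion algorithm is built. \citet{AH2026b} extended the convex program to matrix power transformations, expressing the Hessian through divided differences in an eigenbasis.

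The proof in \citet{AH2026a} is the simplest that we know, and it is already brief. It does, however, use four separate arguments: a power-series calculation for the gradient, a quoted integral formula for the Hessian, the Schur product theorem for definiteness, and the spectral theorem with Jensen's inequality for coercivity.

We show that the integral formula, which takes two lines to derive, does the work of all four (Theorem~\ref{thm:var}). The idea is to let the off-diagonal elements vary too. For fixed $z$, finding a stationary point of $f$ is the problem to be solved. But $f$ is a restriction of $\Phi(A)=\tr(e^{A}-A)$, and $\Phi$ has the evident stationary point $A=0$. A strictly convex function with a stationary point is coercive, and both properties pass to every affine subspace. Beyond elementary calculus and convexity, the only result we quote is the implicit function theorem.

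The spectral bounds and the descent inequality of \citet{AH2026a} follow from the same computation. Section~\ref{sec:spectral} proves the bounds (Theorem~\ref{thm:spec}). Section~\ref{sec:fp} shows that one of them implies the descent inequality (Proposition~\ref{prop:descent}), whose original proof relies on the Golden--Thompson inequality. All the numbered statements below are due to Archakov and Hansen; our contribution is to shorten the route to them.

\section{The variational characterization}\label{sec:var}

Write $\Sym$ for the real symmetric $n\times n$ matrices and $\Cn$ for the non-singular correlation matrices. Norms are Euclidean, so $\|M\|^{2}=\tr(M'M)$ for a matrix $M$. The operator $\diag$ extracts the diagonal of a matrix or forms a diagonal matrix from a vector, $\one$ is the vector of ones, $e_i$ is the $i$th unit vector, and $\circ$ is the elementwise product. The matrix $A[x]=A[x;z]\in\Sym$ has diagonal $x\in\R^{n}$ and below-diagonal elements $z\in\R^{d}$. The derivative with respect to $A$ in the direction $U$ is written $\partial_U$.

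We need only the following properties of the exponential, all immediate from its series. The mapping $A\mapsto e^{A}$ is real-analytic and preserves symmetry, $e^{sA}e^{tA}=e^{(s+t)A}$, and $\frac{d}{ds}e^{sA}=Ae^{sA}=e^{sA}A$. We also use the analytic implicit function theorem \citep[Ch.~2]{KP2002}: if $G:\R^{n}\times\R^{d}\to\R^{n}$ is real-analytic and $\partial G/\partial x'$ is invertible at a zero $(x_0,z_0)$ of $G$, then $G(x,z)=0$ has a real-analytic solution $x(z)$ near $z_0$ with $x(z_0)=x_0$.

\begin{theorem}[\citealp{AH2026a}, Theorem~1]\label{thm:var}
For each $z\in\R^{d}$, the function
\[
f(x)=\tr\big(e^{A[x]}\big)-\one'x
\]
is smooth, strictly convex, and coercive on $\R^{n}$. Its derivatives are
\begin{equation}\label{eq:derivs}
\nabla f(x)=\diag(e^{A[x]})-\one,
\qquad
\nabla^{2}f(x)=H(x)=\int_{0}^{1}e^{sA[x]}\circ e^{(1-s)A[x]}\,ds,
\end{equation}
and $H(x)\succ0$. There is exactly one minimizer $x^{\ast}(z)$. It is the only solution of $\diag(e^{A[x]})=\one$, and it is a real-analytic function of $z$.
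\end{theorem}

\begin{proof}
We have $f(x)=\Phi(A[x])$, where $\Phi(A)=\tr(e^{A}-A)$ is real-analytic on $\Sym$. Let $A,U,V\in\Sym$. The derivative of $e^{s(A+tV)}e^{(1-s)A}$ in $s$ is $t\,e^{s(A+tV)}Ve^{(1-s)A}$. Integrating over $s\in[0,1]$, dividing by $t$, and letting $t\to0$ gives
\begin{equation}\label{eq:duhamel}
\partial_V e^{A}=\int_{0}^{1}e^{sA}Ve^{(1-s)A}\,ds .
\end{equation}
Taking the trace in \eqref{eq:duhamel}, and then applying \eqref{eq:duhamel} once more, we find
\begin{equation}\label{eq:phi}
\partial_U\Phi(A)=\tr\{U(e^{A}-I)\},
\qquad
\partial_V\partial_U\Phi(A)=\int_{0}^{1}\tr\big(Ue^{sA}Ve^{(1-s)A}\big)\,ds .
\end{equation}
For $U=e_ie_i'$ and $V=e_je_j'$ these are the elements of \eqref{eq:derivs}.

For $V=U\neq0$ the last integrand is $\|e^{sA/2}Ue^{(1-s)A/2}\|^{2}$, which is positive because exponentials are invertible. So $\Phi$ and its restriction $f$ have positive definite Hessians and are strictly convex.

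By \eqref{eq:phi}, $\Phi$ is stationary at $0$, which is therefore its only minimizer. On the compact unit sphere we then have $\Phi\geq\Phi(0)+m$ for some $m>0$, and convexity along rays gives $\Phi(A)\geq\Phi(0)+m\|A\|$ whenever $\|A\|\geq1$. Since $\|A[x]\|\geq\|x\|$, $f$ is coercive.

Hence $f$ has a minimizer, and strict convexity makes it the only zero of $\nabla f$. As $H$ is invertible, the implicit function theorem gives an analytic zero of $\nabla f$ near each $z$, and by uniqueness this is $x^{\ast}(z)$.
\end{proof}

\begin{corollary}[\citealp{AH2021,AH2026a}]\label{cor:bijection}
The transformation $\gamma$ maps $\Cn$ one-to-one onto $\R^{d}$, with real-analytic inverse $z\mapsto\exp(A[x^{\ast}(z);z])$.
\end{corollary}

\begin{proof}
By the definition of the logarithm, the matrices $C\in\Cn$ with $\gamma(C)=z$ are the matrices $e^{A[x;z]}$ that have unit diagonal. Apply Theorem~\ref{thm:var}.
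\end{proof}

Table~\ref{tab:compare} compares the two proofs of Theorem~\ref{thm:var}. Our individual steps are classical. Identity \eqref{eq:duhamel} is Duhamel's formula, with its usual derivation; see \citet{Wilcox1967}. Up to normalization, the bilinear form in \eqref{eq:phi} is the Duhamel two-point function, or Bogoliubov inner product, whose positivity is well known in statistical mechanics \citep{DLS1978}. The argument along rays is an instance of the fact that a closed convex function with one non-empty bounded level set has all its level sets bounded \citep[Corollary~8.7.1]{Rockafellar1970}.

\begin{table}[ht]
\centering
\caption{What each proof of Theorem~\ref{thm:var} uses.}\label{tab:compare}
\medskip
\small
\begin{tabular}{lll}
\toprule
Assertion & \citet{AH2026a} & Present proof\\
\midrule
Hessian formula & \eqref{eq:duhamel}, quoted & \eqref{eq:duhamel}, derived\\
Gradient formula & separate power-series calculation & trace of \eqref{eq:duhamel}\\
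$H\succ0$ & Schur product theorem & \eqref{eq:phi} with $V=U$\\
Coercivity & spectral theorem, Jensen's inequality & \eqref{eq:phi} at $A=0$, convexity\\
Analyticity & implicit function theorem & the same\\
\bottomrule
\end{tabular}
\end{table}

The closest precedent for working on all of $\Sym$ is \citet{Zwiernik2025}: $\Phi(A)-n$ is his Bregman divergence between $I$ and $e^{A}$ for the generator $\tr(\Sigma\log\Sigma-\Sigma)$. His theory covers many other generators. To apply it here, one identifies the conjugate of this generator and checks that its gradient diverges at the boundary of the positive definite cone. The proof above needs neither step, since $\Sym$ has no boundary and the one point that must be known is $e^{0}=I$.

The original proof also yields the explicit bound $f(x)\geq\sum_i(e^{x_i}-x_i)$, which is not part of the theorem but is easily recovered. At $X=\diag(x)$ the gradient $e^{X}-I$ of $\Phi$ is diagonal, hence orthogonal to $A[x]-X$, and so $\Phi(A[x])\geq\Phi(X)$ by convexity.

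\section{Spectral bounds on the Hessian}\label{sec:spectral}

Eigenvalues enter for the first time here, because the next result is about them. Given $z$ and $x$, put $E=e^{A[x]}$ and $H=H(x)$, and let $D$ be the diagonal matrix that has the same diagonal as $E$. For $M\succ0$ let $\cond(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$. \citet{AH2026a} trace several of the following bounds to the appendix of \citet{AH2021}. We keep their expansion in an eigenbasis and their deduction of (iii), and read all of (ii) from one chain of scalar inequalities.

\begin{theorem}[\citealp{AH2026a}, Theorem~2]\label{thm:spec}
The following hold for all $z\in\R^{d}$ and $x\in\R^{n}$.
\begin{itemize}
\item[(i)] $H\one=\diag(E)$.
\item[(ii)] $\lambda_{\min}(E)I\preceq H\preceq D\preceq\lambda_{\max}(E)I$.
\item[(iii)] The largest eigenvalue of $K=D^{-1/2}HD^{-1/2}$ equals one and has eigenvector $D^{1/2}\one$. Neither $\cond(H)$ nor $\cond(K)$ exceeds $\cond(E)$.
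\end{itemize}
In particular, at $x=x^{\ast}(z)$ we have $H\one=\one$, $\lambda_{\max}(H)=1$, and $\lambda_{\min}(H)\geq\lambda_{\min}(C)$, where $C=\gamma^{-1}(z)$.
\end{theorem}

\begin{proof}
(i) Differentiate $\diag(e^{A[x+c\one]})=e^{c}\diag(E)$ at $c=0$.

(ii) Let $E=Q\diag(\mu)Q'$ with $Q$ orthogonal. For $u\in\R^{n}$ put $U=\diag(u)$ and $W=Q'UQ$. For $s\in[0,1]$, the inequality between weighted geometric and arithmetic means gives
\[
\lambda_{\min}(E)\leq\mu_k^{s}\mu_l^{1-s}\leq s\mu_k+(1-s)\mu_l\leq\lambda_{\max}(E).
\]
Multiply by $W_{kl}^{2}$, sum over $k$ and $l$, and integrate over $s$. By \eqref{eq:phi}, the second member becomes $u'Hu$. As $W$ is symmetric, the third becomes $\sum_{k,l}\mu_kW_{kl}^{2}=\tr(EU^{2})=u'Du$. The outer members are multiplied by $\|W\|^{2}=u'u$.

(iii) Part (ii) bounds $\cond(H)$ and gives $I/\cond(E)\preceq\lambda_{\min}(E)D^{-1}\preceq K\preceq I$. Part (i) gives $KD^{1/2}\one=D^{1/2}\one$.

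The last assertion is the case $E=C$, $D=I$.
\end{proof}

\section{The fixed-point iteration}\label{sec:fp}

Let $\ell(x)=\log\diag(e^{A[x]})$, with the logarithm taken elementwise. The iteration of \citet{AH2021} replaces $x$ by $x-\ell(x)$. \citet{AH2026a} bound the resulting decrease in $f$ by quoting the Golden--Thompson inequality. The bound $H\preceq D$ is enough, because it says that $\tr(e^{A[x]})$ is concave in the variables $e^{x_1},\ldots,e^{x_n}$.

\begin{proposition}[\citealp{AH2026a}, Proposition~1]\label{prop:descent}
Let $z\in\R^{d}$, $x\in\R^{n}$, and $\ell=\ell(x)$. Then
\[
f(x)-f(x-\ell)\geq R(x)=\sum_{i=1}^{n}(e^{\ell_i}-1-\ell_i),
\]
and $R(x)>0$ for $x\neq x^{\ast}(z)$.
\end{proposition}

\begin{proof}
For $u\in\R^{n}$, join $x$ to $x+u$ by the path $y_i(t)=x_i+\log(1-t+te^{u_i})$, $t\in[0,1]$, and put $g(t)=\tr(e^{A[y(t)]})$. Since $\ddot y_i=-\dot y_i^{2}$, the chain rule and \eqref{eq:derivs} give $\ddot g=\dot y'(H-D)\dot y$, with $H$ and $D$ evaluated at $y(t)$. By Theorem~\ref{thm:spec}(ii), $g$ is concave. As $\dot y_i(0)=e^{u_i}-1$, it follows that
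\begin{equation}\label{eq:tangent}
\tr\big(e^{A[x+u]}\big)=g(1)\leq g(0)+\dot g(0)=\sum_{i=1}^{n}e^{\ell_i+u_i}.
\end{equation}
The choice $u=-\ell$ gives $f(x-\ell)\leq n-\one'x+\one'\ell=f(x)-R(x)$. Finally, $R(x)>0$ unless $\ell=0$, which by Theorem~\ref{thm:var} happens only at $x^{\ast}(z)$.
\end{proof}

Convergence from an arbitrary starting point now follows as in \citet{AH2026a}. The iterates $x^{(k)}$ remain in a sublevel set of $f$, which is compact. The decreases in $f$ have a finite sum, so $R(x^{(k)})\to0$. The continuous function $R$ thus vanishes at every limit point, and hence $x^{(k)}\to x^{\ast}(z)$.

Inequality \eqref{eq:tangent} is the real Golden--Thompson inequality $\tr(e^{A+U})\leq\tr(e^{A}e^{U})$, written in a basis where $U$ is diagonal. The idea of deducing it from concavity by a tangent line goes back to \citet{Lieb1973}, whose Theorem~6 states that $M\mapsto\tr\exp(A+\log M)$ is concave on the positive definite matrices. We do not use that much deeper theorem. Only diagonal $M$ occur above, and for these its conclusion is the elementary bound $H\preceq D$.

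\section{Discussion}\label{sec:discussion}

The existence and uniqueness argument makes no use of the fact that the free elements of $A$ lie on the diagonal, or that their target values are ones. For any $B\in\Sym$, the function $\tr(e^{A}-Ae^{B})$ has the same Hessian as $\Phi$ and is stationary at $A=B$, so it too is strictly convex and coercive. For any $A_0\in\Sym$ and any linear subspace $\mathcal{L}\subseteq\Sym$, there is therefore exactly one $A\in A_0+\mathcal{L}$ such that $e^{A}-e^{B}$ is orthogonal to $\mathcal{L}$. This recovers the logarithmic case of the mixed parametrization of \citet{Zwiernik2025}. Taking $B$ diagonal and $\mathcal{L}$ the space of diagonal matrices gives the existence and uniqueness result for prescribed positive variances in \citet[Corollary~2]{AH2021}.

\end{document}
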